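\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{{\mathsf T}}
\newcommand{\Sym}{\mathsf S}
\newcommand{\one}{\mathbf 1}
\newcommand{\eqd}{\stackrel{\mathrm{dist}}{=}}
\newcommand{\anti}{\bar\lambda_{\mathrm{AntiGE},N+1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[A matrix model for the restricted maximum]{A Gaussian matrix model for the restricted maximum of non-intersecting Brownian bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

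\begin{abstract}
Let $\M_N(p)$ be the maximal height reached during $[0,p]$ by $N$ non-intersecting Brownian bridges on $[0,1]$ which start and end at the origin. Random matrix descriptions of $\M_N(p)$ are known for $p=1$ (the Laguerre Orthogonal Ensemble) and in the limit $p\to0$ (the Antisymmetric Gaussian Ensemble). We give an exact one for every $N$ and every $p\in(0,1]$: $\M_N(p)$ is distributed as the maximum, over one real parameter, of the top eigenvalue of a $2N\times2N$ matrix built from a GUE matrix and an independent complex symmetric Gaussian matrix. The identity extends to arbitrary starting and ending points, and to the joint law of the maxima over the intervals of any finite partition of $[0,1]$. As an application we show, for $p<1/2$, that the Wasserstein distance from $\M_N(p)/\sqrt{p(1-p)}$ to its antisymmetric limit is at most an absolute constant times $p/((1-2p)\sqrt N)$, and is asymptotic to this quantity as $N\to\infty$ with $p$ fixed.
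\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Model and motivation}

Let $\mathbf B(t)=(B_1(t)<\dots<B_N(t))$, $t\in(0,1)$, be $N$ Brownian bridges from $0$ to $0$, conditioned never to meet. This process has the law of the ordered spectrum of a Brownian bridge in the space of $N\times N$ Hermitian matrices. At each fixed time it is therefore a multiple of the spectrum of the Gaussian Unitary Ensemble (GUE). We are interested in a quantity which depends on a continuum of times, the \emph{restricted maximum}
\[
\M_N(p)=\max_{t\in[0,p]}B_N(t),\qquad p\in(0,1].
\]

The motivation comes from the KPZ universality class. For large $N$ the top path near $t=1/2$ is described by the Airy$_2$ process minus a parabola. The maximum of that process has the Tracy--Widom GOE law \cite{Joh}. Its maximum over a half-line is, up to a shift, a marginal of the Airy$_{2\to1}$ process \cite{QR}, which describes the passage from curved to flat growth \cite{BFS}. Thus $\M_N(p)$ is a finite $N$ version of a crossover between GUE and GOE fluctuations.

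At the two ends of the range of $p$ there are connections with random matrices for each fixed $N$. Nguyen and Remenik \cite{NR} proved that $4\M_N(1)^2$ is distributed as the largest point of the Laguerre Orthogonal Ensemble with density proportional to
\begin{equation}\label{eq:LOE}
\prod_{i<j}|x_i-x_j|\prod_ie^{-x_i/2},\qquad x\in(0,\infty)^N.
\end{equation}
Yalanda and Zalduendo \cite[Thm.~1 and Sec.~1.3]{YZ} proved that, for fixed $N$,
\begin{equation}\label{eq:YZ}
\M_N(p)/\sqrt p\longrightarrow\sqrt2\,\anti\qquad\text{in distribution as }p\to0,
\end{equation}
where $\anti$ is the top eigenvalue of $\frac{\mathrm i}2(R-R^\T)$ and $R$ is an $(N+1)\times(N+1)$ matrix of independent standard real Gaussians. A closely related identity for Dyson Brownian motion appears in \cite{BFPSW}. For $0<p<1$, \cite{YZ} gives a Fredholm determinant formula but no matrix model. The purpose of this paper is to give a single Gaussian matrix model which is exact for all $p$, and to use it to make \eqref{eq:YZ} quantitative and uniform in $N$.

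\subsection{Main results}

Let $\Sym_N$ be the space of complex symmetric $N\times N$ matrices. Let $G$ (Hermitian) and $X\in\Sym_N$ be independent $N\times N$ random matrices with densities proportional to
\[
e^{-\tr G^2/2}\qquad\text{and}\qquad e^{-\tr XX^*/2}.
\]
So $G$ is a GUE matrix, and the $X_{jk}$, $j\le k$, are independent complex Gaussians with $\EE|X_{jk}|^2=1+\delta_{jk}$. The law of $X$ is invariant under $X\mapsto V^\T XV$ for unitary $V$.

\begin{theorem}\label{thm:main}
For every $N\ge1$ and $p\in(0,1]$,
\begin{align}
\frac{\M_N(p)}{\sqrt p}&\eqd\frac12\max_{u\in\CC^N,\,|u|=1}\Big[\sqrt{1-p}\;u^*Gu+\sqrt{(1-p)(u^*Gu)^2+|u^\T Xu|^2}\,\Big]\label{eq:main}\\
&=\max_{\theta\in[0,1]}\lambda_{\max}\begin{pmatrix}\theta\sqrt{1-p}\;G&\sqrt{\theta(1-\theta)}\;\overline X\\[3pt] \sqrt{\theta(1-\theta)}\;X&\theta\sqrt{1-p}\;\overline G\end{pmatrix}.\label{eq:pencil}
\end{align}
\end{theorem}

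At $p=1$ the optimal parameter is $\theta=1/2$, and we get $4\M_N(1)^2\eqd\lambda_{\max}(XX^*)$. The eigenvalues of $XX^*$ have density \eqref{eq:LOE} (see \cite{Hua}), so this is the theorem of \cite{NR}. For $p<1$ the optimal $\theta$ is random, and the model is a maximum over a family of matrices rather than an eigenvalue of a single one.

Theorem \ref{thm:main} is a special case of an identity for several intervals and arbitrary endpoints. For Hermitian $H_0,H_1$ and $Y\in\Sym_N$ define
\begin{equation}\label{eq:Lambda}
\Lambda(H_0,H_1;Y)=\frac12\max_{|u|=1}\Big[u^*(H_0+H_1)u+\sqrt{\big(u^*(H_1-H_0)u\big)^2+|u^\T Yu|^2}\,\Big].
\end{equation}
Given weakly increasing $x,y\in\RR^N$, let $\mathbf B^{x,y}$ be the system of non-intersecting Brownian bridges from $x$ at time $0$ to $y$ at time $1$. When some endpoints coincide it is defined, as usual, as the weak limit from distinct endpoints; in particular $\mathbf B^{0,0}=\mathbf B$. Write $D_x$ for the diagonal matrix with entries $x$, and $\spec$ for the increasingly ordered spectrum. Let
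\[
H(t)=(1-t)D_x+t\,UD_yU^*+W(t).
\]
Here $U$ is a unitary matrix whose density with respect to Haar measure is proportional to $e^{\tr D_xUD_yU^*}$, and $W$ is an independent standard Brownian bridge from $0$ to $0$ in the Hermitian matrices, equipped with the inner product $\tr(H_0H_1)$. It is known that $\spec H(\cdot)\eqd\mathbf B^{x,y}$, see e.g.\ \cite{Kos}.

\begin{theorem}\label{thm:general}
Let $x,y\in\RR^N$ be weakly increasing, let $0=t_0<t_1<\dots<t_m=1$, and let $X_1,\dots,X_m$ be independent copies of $X$, independent of $H$. Then
\begin{multline*}
\Big(\mathbf B^{x,y}(t_k),\ \max_{t\in[t_{k-1},t_k]}B_N^{x,y}(t)\Big)_{k=1}^m\\
\eqd\Big(\spec H(t_k),\ \Lambda\big(H(t_{k-1}),H(t_k);\sqrt{t_k-t_{k-1}}\,X_k\big)\Big)_{k=1}^m.
\end{multline*}
\end{theorem}

In words, to compute the maximum over an interval one may replace the whole matrix path inside it by one complex symmetric Gaussian matrix. Taking $x=y=0$ and running maxima over $k$, we obtain all finite-dimensional distributions of the process $p\mapsto\M_N(p)$ from finitely many Gaussian matrices. For $N=1$ the variable $|X|^2$ is exponential with mean $2$, and \eqref{eq:Lambda} is the classical formula for the maximum of one Brownian bridge.

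\subsection{The antisymmetric limit, uniformly in $N$}

The right hand side of \eqref{eq:main} is continuous at $p=0$. Comparing it with \eqref{eq:YZ} gives an identity between two matrix models:
\begin{equation}\label{eq:anti}
\Lambda(0,G;X)\eqd\sqrt2\,\anti.
\end{equation}
This is our only use of \cite{YZ}, and Theorems \ref{thm:main} and \ref{thm:general} do not depend on it. Since the model couples all values of $p$, it lets us measure the error in \eqref{eq:YZ}. Let $d_N(p)$ be the $L^1$ Wasserstein distance between the laws of $\M_N(p)/\sqrt{p(1-p)}$ and $\sqrt2\,\anti$.

\begin{theorem}\label{thm:rate}
There is an absolute constant $C$ such that, for all $N\ge1$ and $p\in(0,1/2)$,
\begin{equation}\label{eq:rate}
\frac{p}{C\sqrt N}\le d_N(p)\le\frac{Cp}{(1-2p)\sqrt N}.
\end{equation}
Moreover, for each fixed $p\in(0,1/2)$,
\begin{equation}\label{eq:sharp}
\lim_{N\to\infty}\sqrt N\,d_N(p)=\frac p{1-2p}.
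\end{equation}
\end{theorem}

The fluctuations of $\anti$ are of order $N^{-1/6}$. So for large $N$ the antisymmetric approximation does not need $p$ to be small: its error is negligible on that scale whenever $N^{1/3}(1-2p)\to\infty$.

Besides \cite{NR,YZ}, the closest earlier work is that of FitzGerald and Warren \cite{FW}. Extending \cite{BFPSW}, they identify the supremum, up to a fixed time, of the top eigenvalue of a Hermitian Brownian motion with drift with the top particle in a system of reflected Brownian motions. For negative drifts they identify the all-time supremum with a point-to-line last passage time. After a time change these results express the probability that bridges started at the origin stay below a level $r$, through a model whose parameters depend on $r$. Rahman \cite{Rah} gives Fredholm determinants for these suprema and for the maximum of bridges from the origin to arbitrary points. Liechty, Nguyen and Remenik \cite{LNR} study the large $N$ limit of the unrestricted maximum with finitely many outlying endpoints. We know of no earlier representation of $\M_N(p)$, for general $N$ and $0<p<1$, by finitely many Gaussian matrices.

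Section \ref{sec:det} deduces Theorems \ref{thm:main} and \ref{thm:general} from a matrix integral, which is computed in Section \ref{sec:integral}. Theorem \ref{thm:rate} is proved in Section \ref{sec:rate}.

\section{Determinantal formula for the distribution of the matrix model}\label{sec:det}

Let $\nu_b$ be the law of $VD_bV^*$ for a Haar unitary $V$, and put $\Delta(b)=\prod_{i<j}(b_j-b_i)$ and $\gamma_N=\prod_{k=1}^{N-1}k!$. For positive definite matrices $A,B$ and $Y\in\Sym_N$ define
\begin{equation}\label{eq:h}
h(A,B;Y)=\max_{u\in\CC^N\setminus\{0\}}\frac{|u^\T Yu|}{\sqrt{(u^*Au)(u^*Bu)}}.
\end{equation}
This is a norm in $Y$. For real $\xi_0,\xi_1<r$, the inequality $\xi_0+\xi_1+\sqrt{(\xi_1-\xi_0)^2+z^2}<2r$ is equivalent to $z^2<4(r-\xi_0)(r-\xi_1)$. Hence, if $r$ exceeds all eigenvalues of $H_0$ and $H_1$,
\begin{equation}\label{eq:event}
\Lambda(H_0,H_1;Y)<r\iff h(rI-H_0,rI-H_1;Y)<2.
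\end{equation}
For all other $r$ we have $\Lambda(H_0,H_1;Y)\ge r$.

\begin{prop}\label{prop:key}
Let $a,b\in(0,\infty)^N$ each have distinct entries. Then
\begin{equation}\label{eq:key}
\int\nu_b(dB)\,e^{\tr D_aB}\;\PP\big(h(D_a,B;X)<2\big)=\gamma_N\frac{\det[2\sinh(a_ib_j)]_{i,j=1}^N}{\Delta(a)\Delta(b)}.
\end{equation}
\end{prop}

Without the probability on the left, this is the Harish-Chandra--Itzykson--Zuber integral, whose value has $e^{a_ib_j}$ in place of $2\sinh(a_ib_j)$. We prove the proposition in the next section. Let
\[
q^r_\tau(\xi_0,\xi_1)=\frac1{\sqrt{2\pi\tau}}\Big(e^{-(\xi_1-\xi_0)^2/2\tau}-e^{-(2r-\xi_0-\xi_1)^2/2\tau}\Big)\one_{\xi_0,\xi_1<r}
\]
be the transition density of Brownian motion killed at $r$.

\begin{corollary}\label{cor:kernel}
Let $x,y\in\RR^N$ be strictly increasing, $\tau>0$ and $r\in\RR$. For every Hermitian $H_0$ with spectrum $x$,
\[
\int\nu_y(dH_1)\,e^{-\tr(H_1-H_0)^2/2\tau}\,\PP\big(\Lambda(H_0,H_1;\sqrt\tau X)<r\big)=C_{N,\tau}\frac{\det[q^r_\tau(x_i,y_j)]}{\Delta(x)\Delta(y)},
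\]
where $C_{N,\tau}$ depends only on $N$ and $\tau$.
\end{corollary}

\begin{proof}
If $r\le\max\{x_N,y_N\}$ both sides vanish. Otherwise, by the invariance of $\nu_y$ and of the law of $X$, we may take $H_0=D_x$. Use \eqref{eq:event} and apply Proposition \ref{prop:key} with $a_i=(r-x_i)/\sqrt\tau$, $b_j=(r-y_j)/\sqrt\tau$ and $B=(rI-H_1)/\sqrt\tau$. The Gaussian weight equals $e^{-\sum_i(a_i^2+b_i^2)/2}e^{\tr D_aB}$, and
$e^{-(a_i^2+b_j^2)/2}\,2\sinh(a_ib_j)=\sqrt{2\pi\tau}\,q^r_\tau(x_i,y_j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Suppose first that $x$ and $y$ are strictly increasing. Put $\tau_k=t_k-t_{k-1}$, $H_k=H(t_k)$ and $\lambda^k=\spec H_k$, so that $H_0=D_x$ and $\lambda^m=y$. The law of $(H_1,\dots,H_m)$ is proportional to
\[
\prod_{k=1}^me^{-\tr(H_k-H_{k-1})^2/2\tau_k}\,dH_1\cdots dH_{m-1}\,\nu_y(dH_m).
\]
By Weyl's formula, $dH_k$ is a constant multiple of $\Delta(\lambda^k)^2\,d\lambda^k\,\nu_{\lambda^k}(dH_k)$. Fix $r_1,\dots,r_m$ and multiply by the conditional probability of the event
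\[
\big\{\Lambda(H_{k-1},H_k;\sqrt{\tau_k}X_k)<r_k\text{ for all }k\big\},
\]
which factorizes over $k$. Integrate against $\nu_{\lambda^k}(dH_k)$ for $k=m,m-1,\dots,1$ in turn. By Corollary \ref{cor:kernel}, each integral depends on $H_{k-1}$ only through its spectrum, and the factors $\Delta(\lambda^k)$ with $0<k<m$ cancel. So the law of $(\lambda^1,\dots,\lambda^{m-1})$ restricted to this event has density
\[
\mathrm{const}\cdot\prod_{k=1}^m\det\big[q^{r_k}_{\tau_k}(\lambda^{k-1}_i,\lambda^k_j)\big]_{i,j=1}^N,
\]
with a constant independent of the $r_k$. By the Karlin--McGregor formula \cite{KM} for killed Brownian motion, the law of $(\mathbf B^{x,y}(t_k))_{0<k<m}$ restricted to the event $\{\max_{[t_{k-1},t_k]}B^{x,y}_N<r_k\text{ for all }k\}$ has a density of the same form. Letting all $r_k\to\infty$ shows that the constants agree. This proves the theorem for distinct endpoints.

In particular $\spec H(\cdot)\eqd\mathbf B^{x,y}$ for such endpoints. The law of the path $H$ is weakly continuous in $(x,y)$ and $\Lambda$ is continuous, so the general case follows by taking limits.
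\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $x=y=0$ and $t_1=p$ in Theorem \ref{thm:general}. Since $H(p)\eqd\sqrt{p(1-p)}\,G$ and $\Lambda$ is positively homogeneous, we get \eqref{eq:main}. For real $\xi$ and $z\ge0$,
\[
\tfrac12\big(\xi+\sqrt{\xi^2+z^2}\big)=\max_{\theta\in[0,1]}\big(\theta\xi+\sqrt{\theta(1-\theta)}\,z\big).
\]
Next, for Hermitian $K$ and $Y\in\Sym_N$,
\[
\max_{|u|=1}\big(u^*Ku+|u^\T Yu|\big)=\max_{|u|=1}\big(u^*Ku+\re u^\T Yu\big)=\lambda_{\max}\begin{pmatrix}K&\overline Y\\Y&\overline K\end{pmatrix}.
\]
The first equality follows by changing the phase of $u$. The second holds because the block matrix preserves the real subspace $\{(u,\bar u)\}$, whose complexification is $\CC^{2N}$. These two facts give \eqref{eq:pencil}.
\end{proof}

\section{Proof of Proposition \ref{prop:key}}\label{sec:integral}

In this section $X$ denotes a variable in $\Sym_N$, and $dX=\prod_{j\le k}d\re X_{jk}\,d\operatorname{Im}X_{jk}$. A prime on a vector or matrix means that its first coordinate, or its first row and column, has been deleted.

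The vector $a$ enters \eqref{eq:key} in two ways, through the weight and through the domain of integration. We separate them. For $Z\in\Sym_N$ set
\[
Z^a_{jk}=\sqrt{a_j+a_k}\,Z_{jk},\qquad\mu_j(B,Z)=B_{jj}-\sum_{k=1}^N|Z_{jk}|^2,
\]
and for $a,b,c\in(0,\infty)^N$ define
\begin{equation}\label{eq:I}
I_N(a;b,c)=\pi^{-N(N+1)/2}\int\nu_b(dB)\int dZ\;\one_{h(D_a,B;Z^a)<2}\;e^{c\cdot\mu(B,Z)}.
\end{equation}
We need two facts about this integral.

\begin{prop}\label{prop:invariance}
$I_N(a;b,c)$ does not depend on $a$.
\end{prop}

\begin{prop}\label{prop:value}
If $b$ and $c$ each have distinct entries, then
\[
I_N(a;b,c)=\gamma_N\frac{\det[2\sinh(c_ib_j)]_{i,j=1}^N}{\Delta(b)\prod_ic_i\prod_{i<j}(c_j^2-c_i^2)}.
\]
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:key}]
The Gaussian density on $\Sym_N$ is $2^{-N}\pi^{-N(N+1)/2}e^{-\tr XX^*/2}$. Substitute $X=Z^a$. Then $dX=\prod_{j\le k}(a_j+a_k)\,dZ$ and $\tr D_aB-\frac12\tr XX^*=a\cdot\mu(B,Z)$. So the left hand side of \eqref{eq:key} equals
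\[
\prod_ja_j\prod_{j<k}(a_j+a_k)\;I_N(a;b,a),
\]
and Proposition \ref{prop:value} with $c=a$ gives the result.
\end{proof}

We prove Proposition \ref{prop:invariance} by finding a measure-preserving involution which reverses the sign of the derivative in $a$. The argument is elementary, but it is modelled on two ideas from symplectic geometry: the rigidity of Duistermaat--Heckman measures \cite{DH}, with $\mu$ in the role of the moment map, and the averaging of a first variation over closed characteristics, as in \cite{APB}.

Given positive definite $A,B$ and $u\neq0$, we use the notation
\begin{gather*}
\alpha=u^*Au,\qquad\beta=u^*Bu,\qquad f(v)=\frac{u^*Av}\alpha,\qquad g(v)=\frac{u^*Bv}\beta,\\
P=\frac A\alpha-\frac{Auu^*A}{\alpha^2},\qquad Q=\frac B\beta-\frac{Buu^*B}{\beta^2}.
\end{gather*}
Then $f(u)=g(u)=1$, and $P,Q$ are positive semidefinite with $Pu=Qu=0$. We write $fg$ for the symmetric matrix with $v^\T(fg)v=f(v)g(v)$. We call $u$ a \emph{maximizer} for $(B,X)$ if it attains the maximum defining $h(A,B;X)$. The following two lemmas are proved at the end of the section.

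\begin{lem}\label{lem:max}
Let $X\ne0$, $u\ne0$ and $\zeta=u^\T Xu$. Then $u$ is a maximizer for $(B,X)$ if and only if $\zeta\ne0$ and $Y=X-\zeta fg$ satisfies $Yu=0$ and
\begin{equation}\label{eq:Y}
|v^\T Yv|\le|\zeta|\sqrt{(v^*Pv)(v^*Qv)}\qquad\text{for all }v\in\CC^N.
\end{equation}
The condition $Yu=0$ can be written as
\begin{equation}\label{eq:critical}
2u^\T Xv=(u^\T Xu)\big(f(v)+g(v)\big)\qquad\text{for all }v\in\CC^N.
\end{equation}
\end{lem}

\begin{lem}\label{lem:involution}
Let $A=D_a$. For each positive definite $B$ and almost every $X$, the maximizer is unique up to a scalar. Take it to be a unit vector $u$, put $\zeta=u^\T Xu$ and $\sigma=2uu^*-I$, and define
\begin{equation}\label{eq:involution}
B^\sharp=\sigma B\sigma,\qquad X^\sharp_{jk}=X_{jk}-\frac\zeta\alpha(a_j+a_k)\bar u_j\bar u_k.
\end{equation}
The map $(B,X)\mapsto(B^\sharp,X^\sharp)$ preserves the measure $\nu_b(dB)\,dX$. Moreover $u$ is a maximizer for $(B^\sharp,X^\sharp)$, with $u^*B^\sharp u=\beta$ and $u^\T X^\sharp u=-\zeta$.
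\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:invariance}]
Fix $a$, and write $X=Z^a$ and $h=h(D_a,B;Z^a)$. For almost every $(B,Z)$ the unit maximizer $u$ is unique up to a phase. The maximum over a compact set of a smooth family of functions is differentiable in the parameter wherever the maximizer is unique, and its derivative is found by freezing the maximizer. Applying this on projective space, with $B$ and $Z$ fixed, gives
\begin{equation}\label{eq:derivative}
\rho_j(B,Z):=\partial_{a_j}\log h=\re\Big(\frac1\zeta\sum_k\frac{X_{jk}u_ju_k}{a_j+a_k}\Big)-\frac{|u_j|^2}{2\alpha}.
\end{equation}
Let $n=N(N+1)$ be the real dimension of $\Sym_N$. In polar coordinates, the inner integral in \eqref{eq:I} is
\[
\int_{S^{n-1}}d\omega\int_0^{2/h(D_a,B;\omega^a)}e^{c\cdot\mu(B,r\omega)}r^{n-1}\,dr.
\]
The upper limit is locally bounded and locally Lipschitz in $a$, uniformly in $\omega$ and in $B$ with spectrum $b$. By dominated convergence the partial derivatives of $I_N$ exist at $a$. Since $\rho_j$ and $2Z/h$ are homogeneous of degree zero in $Z$, they can be written as
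\begin{equation}\label{eq:variation}
\partial_{a_j}I_N(a;b,c)=-n\pi^{-n/2}\int\nu_b(dB)\int dZ\;\one_{h<2}\;e^{c\cdot\mu(B,2Z/h)}\,\rho_j(B,Z).
\end{equation}

Define $Z^\sharp$ by $(Z^\sharp)^a=X^\sharp$. By Lemma \ref{lem:involution}, the map $(B,Z)\mapsto(B^\sharp,Z^\sharp)$ preserves $\nu_b(dB)\,dZ$, the maximizer $u$, and $h=|\zeta|/\sqrt{\alpha\beta}$. It changes $\zeta$ to $-\zeta$ and subtracts $\zeta|u_j|^2/\alpha$ from the sum in \eqref{eq:derivative}. Hence
\[
\rho_j(B^\sharp,Z^\sharp)=-\rho_j(B,Z)\qquad\text{almost everywhere.}
\]
We claim that it also preserves each $\mu_l(B,2Z/h)=B_{ll}-4h^{-2}\sum_k|Z_{lk}|^2$. Put $\vartheta_l=\re(u_lg(e_l))-|u_l|^2$. Expanding $\sigma B\sigma$ gives
\[
B^\sharp_{ll}-B_{ll}=-4\beta\vartheta_l.
\]
By \eqref{eq:critical}, $(Xu)_l=\frac\zeta2\big(a_l\bar u_l/\alpha+g(e_l)\big)$. Therefore
\[
\sum_k\big(|Z^\sharp_{lk}|^2-|Z_{lk}|^2\big)=-\frac2\alpha\re\big(\bar\zeta u_l(Xu)_l\big)+\frac{|\zeta|^2}{\alpha^2}|u_l|^2(a_l+\alpha)=-\frac{|\zeta|^2}\alpha\vartheta_l=-h^2\beta\vartheta_l,
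\]
which proves the claim. The integrand in \eqref{eq:variation} thus changes sign under a measure-preserving map. So all partial derivatives of $I_N$ in $a$ vanish at every point of $(0,\infty)^N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:value}]
We use induction on $N$. For $N=1$ the domain is $|Z|^2<2b$, and the integral is $\int_0^{2b}e^{c(b-w)}dw=2\sinh(cb)/c$. Let $N\ge2$, and assume without loss of generality that $b_1<\dots<b_N$. By Proposition \ref{prop:invariance} we may take $a=(1,\varepsilon,\dots,\varepsilon)$ and let $\varepsilon\to0$.

\smallskip\noindent\emph{The limiting domain.}
Fix $B$ and $Z$, and let $\eta=(Z_{11}/\sqrt2,Z_{12},\dots,Z_{1N})^\T$. For a unit vector $u=(u_1,v)$,
\[
u^\T Z^au=2u_1\,\eta^\T u+\sqrt{2\varepsilon}\,v^\T Z'v+O(\varepsilon|u_1|),\qquad u^*D_au=|u_1|^2+\varepsilon|v|^2.
\]
The error term contributes $O(\varepsilon)$ to the ratio in \eqref{eq:h}, uniformly in $u$. We claim that $h(D_a,B;Z^a)\to h_0$, where
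\[
h_0^2=\max\Big\{\max_{u\ne0}\frac{4|\eta^\T u|^2}{u^*Bu},\ \max_{v\ne0}\frac{4|(\eta')^\T v|^2+2|v^\T Z'v|^2/|v|^2}{v^*B'v}\Big\}.
\]
For the upper bound, take a convergent subsequence of unit maximizers. If the limit has $u_1\ne0$, the limit of the squared ratio is at most the first term. If it has $u_1=0$, the Cauchy--Schwarz inequality
\[
\big|2u_1\eta^\T u+\sqrt{2\varepsilon}\,v^\T Z'v\big|^2\le\big(|u_1|^2+\varepsilon|v|^2\big)\big(4|\eta^\T u|^2+2|v^\T Z'v|^2/|v|^2\big)
\]
bounds it by the second term. For the lower bound, fixed test vectors with $u_1\ne0$ give the first term. The test vectors $(\sqrt\varepsilon z,v)$ give the second, after letting $\varepsilon\to0$ and taking the supremum over $z\in\CC$ and $v$.

Since $h_0$ is positively homogeneous in $Z$, the set $\{h_0=2\}$ is null. Since $c\in(0,\infty)^N$, the weight in \eqref{eq:I} is integrable. By dominated convergence we may therefore replace the domain in \eqref{eq:I} by $\{h_0<2\}$. With $K=B-\bar\eta\eta^\T$, this domain is
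\[
\big\{K>0,\quad h(I,K';\sqrt2Z')<2\big\}.
\]
The second condition is the one in \eqref{eq:I} for dimension $N-1$ and $a=(1,\dots,1)$. Furthermore,
\[
\mu_1(B,Z)=K_{11}-|\eta|^2,\qquad\mu(B,Z)'=\mu(K',Z'),\qquad dZ=2\,d\eta\,dZ'.
\]

\smallskip\noindent\emph{The recursion.}
Let $s=\spec K$ and $t=\spec K'$. We use two classical facts, see \cite{FR,Bar}.
\begin{enumerate}
\item For fixed $B$ with spectrum $b$, the image of the measure $\pi^{-N}d\eta$ on $\CC^N$ under $\eta\mapsto s$ has density $\Delta(s)/\Delta(b)$ on $\{s_1<b_1<s_2<\dots<s_N<b_N\}$.
\item If $K$ has law $\nu_s$, then $t$ has density $(N-1)!\,\Delta(t)/\Delta(s)$ on $\{s_1<t_1<s_2<\dots<t_{N-1}<s_N\}$.
\end{enumerate}
The image of $\nu_b(dB)\,d\eta$ under $(B,\eta)\mapsto K$ is invariant under unitary conjugation. Hence $K$ has law $\nu_s$ given $s$, and $K'$ has law $\nu_t$ given $(s,t)$. Writing $\Sigma$ for the sum of the coordinates, we have $|\eta|^2=\Sigma b-\Sigma s$ and $K_{11}=\Sigma s-\Sigma t$. Thus $J_N(b,c)=\Delta(b)I_N(a;b,c)/\gamma_N$ satisfies
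\begin{equation}\label{eq:recursion}
J_N(b,c)=2\int ds\int dt\;e^{c_1(2\Sigma s-\Sigma b-\Sigma t)}J_{N-1}(t,c'),
\end{equation}
where $s$ and $t$ interlace as in (1) and (2), and in addition $s_1>0$. This is the branching rule for continuous symplectic Gelfand--Tsetlin patterns (cf.\ \cite{Def}). We solve it directly.

\smallskip\noindent\emph{Solving the recursion.}
Let $F_i(\xi)=e^{-c_1\xi}\big(c_1\sinh c_i\xi+c_i\cosh c_i\xi\big)$. Then
\[
\frac d{d\xi}\big(e^{c_1\xi}\sinh c_i\xi\big)=e^{2c_1\xi}F_i(\xi),\qquad F_1\equiv c_1,\qquad\frac{dF_i}{d\xi}=(c_i^2-c_1^2)e^{-c_1\xi}\sinh c_i\xi.
\]
Subtracting consecutive columns, and using $\sinh0=0$ for the first column in the first line, we get
\begin{align*}
e^{c_1\Sigma b}\det[\sinh c_ib_j]_{i,j=1}^N&=\int ds\;e^{2c_1\Sigma s}\det[F_i(s_j)]_{i,j=1}^N,\\
\det[F_i(s_j)]_{i,j=1}^N&=c_1\prod_{i\ge2}(c_i^2-c_1^2)\int dt\;e^{-c_1\Sigma t}\det[\sinh c_{i+1}t_j]_{i,j=1}^{N-1},
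\end{align*}
over the same ranges as in \eqref{eq:recursion}. So $\det[2\sinh c_ib_j]\big/\big(\prod_ic_i\prod_{i<j}(c_j^2-c_i^2)\big)$ also satisfies \eqref{eq:recursion}, and the induction is complete.
\end{proof}

We finish the section with the proofs of the two lemmas.

\begin{proof}[Proof of Lemma \ref{lem:max}]
We have $u^\T(fg)v=\frac12(f(v)+g(v))$, so $Yu=0$ is the same as \eqref{eq:critical}. By the definition of $P$ and $Q$, the vector $u$ is a maximizer exactly when
\begin{equation}\label{eq:maximal}
\big|\zeta f(v)g(v)+v^\T Yv\big|\le|\zeta|\sqrt{\big(|f(v)|^2+v^*Pv\big)\big(|g(v)|^2+v^*Qv\big)}\qquad\text{for all }v.
\end{equation}
This follows from \eqref{eq:Y} by the Cauchy--Schwarz inequality.

Conversely, let $u$ be a maximizer. Then $\zeta\ne0$ because $X\ne0$. The derivative at $u$, in direction $v$, of the logarithm of the ratio in \eqref{eq:h} is $\re\big(2u^\T Xv/\zeta-f(v)-g(v)\big)$. It vanishes for all complex $v$, which gives \eqref{eq:critical}.

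Now fix $v$. Replacing $v$ by $v+wu$, $w\in\CC$, leaves $v^\T Yv$, $v^*Pv$ and $v^*Qv$ unchanged, and adds $w$ to both $f(v)$ and $g(v)$. Let $\kappa\in\CC$ with $|\kappa|\notin\{0,1\}$. Since $w\mapsto w-\kappa\bar w$ is a bijection of $\CC$, we can arrange that $g(v)=\kappa\overline{f(v)}$. Then \eqref{eq:maximal} and the inequality $\sqrt{\xi_0\xi_1}\le\frac12(|\kappa|\xi_0+|\kappa|^{-1}\xi_1)$ give
\[
\big|\zeta\kappa|f(v)|^2+v^\T Yv\big|\le|\zeta\kappa|\,|f(v)|^2+\tfrac12|\zeta|\big(|\kappa|\,v^*Pv+|\kappa|^{-1}v^*Qv\big).
\]
Choose the argument of $\kappa$ so that $v^\T Yv$ is a nonnegative multiple of $\zeta\kappa$. The terms with $|f(v)|^2$ then cancel, and taking the infimum over $|\kappa|$ gives \eqref{eq:Y}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:involution}]
For $N=1$ the map is $(B,X)\mapsto(B,-X)$, so assume $N\ge2$.

\smallskip\noindent\emph{Uniqueness.}
The norm $h(A,B;\cdot)$ is differentiable at almost every $X\neq0$. At such a point let $u$ be a maximizer, scaled so that $\alpha\beta=1$ and $u^\T Xu>0$. The linear functional $S\mapsto\re u^\T Su$ on $\Sym_N$ is bounded above by the norm and equals it at $X$, so it is the differential at $X$. This determines $uu^\T$, and hence the line $\CC u$.

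\smallskip\noindent\emph{Coordinates.}
In this step and the next we normalize $u=(1,z)$ with $z\in\CC^{N-1}$. The symmetric matrices which annihilate $u$ are the matrices $Y_z$ given by
\[
v^\T Y_zv=(v'-v_1z)^\T Y(v'-v_1z),\qquad Y\in\Sym_{N-1}.
\]
Define
\[
\Psi_B(z,\zeta,Y)=\zeta fg+Y_z,\qquad(z,\zeta,Y)\in\CC^{N-1}\times\CC\times\Sym_{N-1}.
\]
This is a smooth map between real spaces of dimension $N(N+1)$. Let $\mathcal J$ be the absolute value of its Jacobian. Let $E$ be the set of $(B,z,\zeta,Y)$ such that $\zeta\ne0$ and $Y_z$ satisfies \eqref{eq:Y}. By Lemma \ref{lem:max}, the preimages in $E$ of a pair $(B,X)$ with $X\ne0$ correspond bijectively to its maximizing lines with $u_1\ne0$. By the same lemma, the matrices $X\neq0$ having a maximizer with $u_1=0$ lie in a smooth image of a manifold of dimension $N(N+1)-2$, so they form a null set. Hence almost every $(B,X)$ has exactly one preimage in $E$. By the area formula, $\nu_b(dB)\,dX$ is the image of the measure
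\begin{equation}\label{eq:measure}
\one_E\,\mathcal J\;\nu_b(dB)\,dz\,d\zeta\,dY.
\end{equation}

\smallskip\noindent\emph{The Jacobian.}
Fix a point $(z,\zeta,Y)$ and let $X$ be its image. On the target space use the linear coordinates
\[
\ell_1(S)=u^\T Su,\qquad\ell_2(S)=\big(2u^\T Se_k-(u^\T Su)(f+g)(e_k)\big)_{k=2}^N,\qquad\ell_3(S)=S'.
\]
The passage from the entries of $S$ to $\big(S',(u^\T Se_k)_{k\ge2},u^\T Su\big)$ is unipotent, so the determinant of $(\ell_1,\ell_2,\ell_3)$ depends only on $N$.

Let $\dot X$ be the image under $d\Psi_B$ of a tangent vector $(\delta,\dot\zeta,\dot Y)$, and put $\dot u=(0,\delta)$. If $\delta=0$, then $\ell_1(\dot X)=\dot\zeta$, $\ell_2(\dot X)=0$ and $\ell_3(\dot X)=\dot Y+\dot\zeta(fg)'$. The differential is therefore block triangular, and $\mathcal J$ is a constant times the absolute value of the real determinant of $\delta\mapsto\ell_2(\dot X)$. The identity \eqref{eq:critical} holds for all values of $(z,\zeta,Y)$. Differentiating it gives
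\[
2u^\T\dot Xv-(u^\T\dot Xu)(f+g)(v)=2(u^\T X\dot u)(f+g)(v)+\zeta(\dot f+\dot g)(v)-2\dot u^\T Xv.
\]
On the right hand side we substitute
\begin{gather*}
2u^\T X\dot u=\zeta(f+g)(\dot u),\qquad2\dot u^\T Xv=\zeta\big(f(\dot u)g(v)+g(\dot u)f(v)\big)+2\dot u^\T Y_zv,\\
\dot f(v)=\dot u^*Pv-f(\dot u)f(v),\qquad\dot g(v)=\dot u^*Qv-g(\dot u)g(v).
\end{gather*}
All terms involving $f$ or $g$ cancel, leaving $\zeta\dot u^*(P+Q)v-2\dot u^\T Y_zv$. Taking $v=e_2,\dots,e_N$, we conclude that
\[
\mathcal J=\mathrm{const}\cdot|{\det}_\RR L_\zeta|,\qquad L_\zeta\delta=\zeta\,\overline{(P+Q)'\delta}-2Y\delta.
\]
Since $L_\zeta(\mathrm i\delta)=\mathrm iL_{-\zeta}\delta$, the Jacobian $\mathcal J$ is even in $\zeta$.

\smallskip\noindent\emph{The involution.}
Let $\sigma=2uu^*/|u|^2-I$, which is unitary and depends only on $z$, and consider
\[
(B,z,\zeta,Y)\longmapsto(\sigma B\sigma,z,-\zeta,Y).
\]
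For fixed $z$ this preserves $\nu_b(dB)\,d\zeta\,dY$. It preserves $\beta$, and it sends $Q$ to $\sigma Q\sigma$, which equals $Q$ because $Qu=0$. Now $\one_E$ and $\mathcal J$ depend on $B$ only through $Q$, and both are even in $\zeta$. So the map preserves $E$ and the measure \eqref{eq:measure}. In particular $u$ remains a maximizer.

It remains to identify the induced map on $(B,X)$. The matrix $\zeta fg$ does not depend on the normalization of $u$, so take $|u|=1$. The form $g$ is replaced by $g^\sharp(v)=g(\sigma v)=2u^*v-g(v)$. The new matrix $X^\sharp=-\zeta fg^\sharp+Y_z$ thus satisfies
\[
v^\T X^\sharp v=v^\T Xv-2\zeta f(v)\,u^*v.
\]
For $A=D_a$ this is \eqref{eq:involution}.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{sec:rate}

From now on $G$ and $X$ are again the Gaussian matrices of the introduction. Let $\lambda=\lambda_{\max}(G)$ and $m_N=\EE\lambda$. We use the semicircle law and the standard fact that $\lambda/\sqrt N\to2$ in $L^1$ (see \cite{AGZ}). For $N\ge2$ we have $m_N>\EE\tr G/N=0$, so $m_N/\sqrt N$ is bounded below by a positive constant for these $N$.

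Put $\Lambda_s=\Lambda(0,G;sX)$ for $s\ge0$. By \eqref{eq:Lambda}, $s\mapsto\Lambda_s$ is convex and nondecreasing, and $\Lambda_0=\max\{\lambda,0\}$. Let
\[
s(p)=(1-p)^{-1/2},\qquad\psi_N(p)=\EE\Lambda_{s(p)},\qquad p\in[0,1).
\]
Then $\psi_N$ is convex and nondecreasing, and $\psi_N(0)\ge m_N$. By Theorem \ref{thm:main} and \eqref{eq:anti}, the pair $\Lambda_{s(p)}\ge\Lambda_1$ is an ordered coupling of the two laws defining $d_N(p)$. Hence
\begin{equation}\label{eq:W}
d_N(p)=\psi_N(p)-\psi_N(0).
\end{equation}
The theorem follows from two matching estimates.

\begin{lem}\label{lem:upper}
For $N\ge2$ and $p\in[0,1/2)$, $\ \displaystyle\psi_N(p)-m_N\le\frac1{(1-2p)m_N}$.
\end{lem}

\begin{lem}\label{lem:lower}
For $p\in[0,1/2)$, $\ \displaystyle\liminf_{N\to\infty}\sqrt N\big(\psi_N(p)-m_N\big)\ge\frac1{2(1-2p)}$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The lemmas give $\sqrt N(\psi_N(p)-m_N)\to\frac1{2(1-2p)}$ for each $p\in[0,1/2)$. Subtracting the case $p=0$ and using \eqref{eq:W} gives \eqref{eq:sharp}.

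For the upper bound in \eqref{eq:rate}, let $N\ge2$. If $p\ge1/4$, Lemma \ref{lem:upper} gives $d_N(p)\le4p/((1-2p)m_N)$. If $p\le1/4$, convexity gives $d_N(p)\le4p\,d_N(1/4)\le8p/m_N$. For $N=1$ we have directly $d_1(p)\le\frac12(s(p)-1)\EE|X|\le Cp$.

For the lower bound, convexity in $s$ gives
\[
d_N(p)\ge(s(p)-1)\,\EE(\Lambda_1-\Lambda_0)\ge\tfrac p2\,\EE(\Lambda_1-\Lambda_0).
\]
Let $u$ be a unit top eigenvector of $G$ and $\chi=|u^\T Xu|$. Then $\chi$ is independent of $G$, and $\chi^2$ is exponential with mean $2$. Using $u$ as a test vector,
\[
\Lambda_1-\Lambda_0\ge\tfrac12\big(\sqrt{\lambda^2+\chi^2}-|\lambda|\big).
\]
For a large absolute constant $C_0$, the event $\{\chi\ge1,\ |\lambda|\le C_0\sqrt N\}$ has probability bounded away from zero. On it the right hand side is at least a constant times $N^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
We view the non-intersecting bridges as a log-concave perturbation of independent ones, an idea we take from Wu \cite{Wu}. Harg\'e's inequality \cite{Har} states the following. If $\Gamma$ is a finite-dimensional Gaussian vector and $\Gamma_1$ has a log-concave density with respect to the law of $\Gamma$, then $\EE F(\Gamma_1-\EE\Gamma_1)\le\EE F(\Gamma-\EE\Gamma)$ for every convex $F$.

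Apply this to $N$ independent bridges with strictly ordered endpoints, sampled on a finite grid and conditioned on the convex event that they are ordered there. Take $F$ convex and Lipschitz, depending on the top path at a fixed finite set of grid times. As the grid is refined, the conditioning events decrease, up to a null set, to the non-intersection event, which has positive probability. So the inequality holds for $\mathbf B^{x,y}$. Now let $x,y\to0$, using that the eigenvalues of $H(t)$ and $W(t)$ differ by at most $\max\{\|x\|_\infty,\|y\|_\infty\}$. We obtain
\[
\EE F(B_N-\EE B_N)\le\EE F(w_0),
\]
where $w_0$ is one standard Brownian bridge.

Let $0<p<1/2$ and $\varphi(t)=\EE B_N(t)=m_N\sqrt{t(1-t)}$. Choose $F(w)=\max_t(w(t)+\varphi(t))$, with $t$ ranging over finite sets which increase to a dense subset of $[0,p]$. This gives $\EE\M_N(p)\le\EE\max_{t\le p}(w_0(t)+\varphi(t))$. By concavity,
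\[
\varphi(t)\le\varphi(p)-\kappa(p-t),\qquad\kappa=\frac{m_N(1-2p)}{2\sqrt{p(1-p)}}>0.
\]
Since $\EE w_0(p)=0$, it follows that
\[
\EE\M_N(p)-\varphi(p)\le\EE\max_{t\le p}\big(w_0(t)-w_0(p)-\kappa(p-t)\big).
\]
If $\xi$ is an independent standard Gaussian, then $w(t)=w_0(t)+t\xi$ is a Brownian motion. By Jensen's inequality, replacing $w_0$ by $w$ can only increase the right hand side. Reversing time, it is then at most the expected all-time supremum of a Brownian motion with drift $-\kappa$, which is $1/(2\kappa)$. Dividing by $\sqrt{p(1-p)}$ and using Theorem \ref{thm:main} proves the lemma for $p>0$. The case $p=0$ follows because $\psi_N$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
By the invariance of the law of $X$, we may take $G$ diagonal, with entries $\lambda=\lambda_1\ge\dots\ge\lambda_N$. Multiplying $X$ by a phase, we may also assume that $X_{11}=\chi\ge0$. The other entries of $X$ keep their joint law and are independent of $(G,\chi)$. Fix $\varepsilon>0$, put $s=s(p)$ and $t=\chi/(2(1-2p))$, and use the test vector
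\[
u=\frac{(1,v)}{\sqrt{1+|v|^2}},\qquad v_j=\frac{t\,\overline{X_{1j}}}{\sqrt N(\lambda-\lambda_j)+\varepsilon N},\quad j=2,\dots,N.
\]
By the semicircle law, the convergence $\lambda/\sqrt N\to2$ and Chebyshev's inequality,
\[
S_N:=\sum_{j\ge2}\frac{|X_{1j}|^2}{\sqrt N(\lambda-\lambda_j)+\varepsilon N}\longrightarrow S(\varepsilon):=\frac1{2\pi}\int_{-2}^2\frac{\sqrt{4-\xi^2}}{2+\varepsilon-\xi}\,d\xi
\]
in probability, and $S(\varepsilon)\to1$ as $\varepsilon\to0$. Also $|v|^2\le t^2S_N/(\varepsilon N)\to0$ in probability. As $X'$ is independent of $v$, we have $\EE\big(|v^\T X'v|^2\,\big|\,v\big)=2|v|^4$. Therefore, with $o(1)$ denoting terms which tend to zero in probability,
\[
0\le\sqrt N(\lambda-u^*Gu)\le t^2S_N,\qquad u^\T Xu=\chi+2tS(\varepsilon)+o(1).
\]
In particular $u^*Gu/\sqrt N\to2$ in probability. Expanding the square root in \eqref{eq:Lambda} gives
\[
\sqrt N(\Lambda_s-\lambda)\ge-t^2S(\varepsilon)+\frac{s^2}8\big(\chi+2tS(\varepsilon)\big)^2+o(1).
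\]
The left hand side is nonnegative, and the law of $\chi$ does not depend on $N$. Apply Fatou's lemma and then let $\varepsilon\to0$. This yields
\[
\liminf_{N\to\infty}\sqrt N\big(\psi_N(p)-m_N\big)\ge\EE\Big[-t^2+\frac{(\chi+2t)^2}{8(1-p)}\Big]=\frac{\EE\chi^2}{4(1-2p)}=\frac1{2(1-2p)}.\qedhere
\]
\end{proof}

\end{document}
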